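\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{Prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{rmk}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\col}{\operatorname{col}}

\title{\LARGE \bf An Exchange Proof of Local Lipschitz Continuity for a
Coupled Control Barrier Function Controller}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rostomyan, Savla, and Ioannou coordinate robots at a crossing through a
quadratic program (QP) with input bounds and a Control Barrier Function
(CBF) constraint relaxed by a slack variable. This paper gives a short,
self-contained proof of their theorem that the optimal input and slack are
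locally Lipschitz in the state. It assumes only a positive definite Hessian
and a locally Lipschitz nominal controller. The solutions at two states are
exchanged, with the slacks shifted to keep them feasible, and the two
optimality inequalities are added. The proof needs no multipliers, active
sets, or penalty reformulation, and it gives an explicit estimate. Their
speed bound and deadlock criterion follow from the same optimality
inequality. Their forward invariance theorem is also proved, for
trajectories in a compact domain and under their margin condition, with a
slack bound evaluated at the applied input. An example shows that a bound
on the QP slack alone does not suffice for invariance.
\end{abstract}

\section{Introduction}
Warehouse robots whose corridors cross must avoid collisions without all
coming to a halt. Rostomyan, Savla, and Ioannou \cite{RSI} address this
problem with a feedback controller that solves a QP at each state. Their
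central regularity result \cite[Theorem 1]{RSI} states that the solution of
the QP is locally Lipschitz in the state. This makes the closed loop well
posed, and their safety analysis builds on it.

Such regularity can fail even for a strictly feasible, strongly convex QP
with smooth data, as an example of Robinson shows (see \cite{Mestres}). For
a QP with two constraints, it is obtained in \cite{Ames} from a closed-form
solution. In \cite{Agrawal}, it is obtained by replacing the QP with a
different optimization problem. The proof in \cite{RSI} first uses the
Karush--Kuhn--Tucker conditions to bound the speeds and so confine the
state to a compact set. It then checks four hypotheses of a theorem of
Hager \cite[Theorem 3.1]{Hager}, including uniform linear independence of
the active constraints. The Lipschitz estimate itself comes from that
theorem.

The closest and simplest earlier argument that we know is due to Albustami,
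Taha, and Johnson \cite[Lemma 5 and Theorem 4]{ATJ}, who treat a relaxed
safety filter for power systems. They avoid active sets by eliminating the
slack, which leaves a penalized cost on a fixed box. Applied to the QP of
\cite{RSI}, this route has five steps: (i) solve for the slack; (ii) check
that the resulting piecewise quadratic cost is differentiable and strongly
convex; (iii) estimate how its gradient depends on the state; (iv) add the
optimality inequalities at two states; and (v) substitute back to treat
the slack.

The proof given here carries out step (iv) on the original QP, which makes
the other four steps unnecessary. Adding two optimality inequalities is a
classical device; see \cite{Daniel,Dafermos} for the related stability
theory. Using nearby test points when the feasible sets differ is also
classical \cite{Daniel,Falk}. What we contribute is the choice of test
points. Shifting only the slack makes each solution feasible for the other
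problem, and the two shifts cancel to first order.

The paper has three results. First, \cite[Theorem 1]{RSI} is proved with an
explicit estimate, and without its compactness, sign, and speed-limiting
hypotheses. Second, the speed bound and deadlock criterion of \cite{RSI}
are each derived from one further test point. Finally, the invariance
statement \cite[Theorem 2]{RSI} is proved for trajectories in a compact
domain under the same margin condition. That part follows the argument of
\cite{RSI}, except that the slack bound is chosen to account for the
low-speed correction of the input. No result of the cited papers is used in
the proofs.

\section{PRELIMINARIES}
\subsection{Notation}
We write $[N]=\{1,\dots,N\}$ and $[s]_+=\max\{s,0\}$. The norm $\|\cdot\|$
is Euclidean, $\col(\cdot)$ stacks its arguments, $\one$ is the vector of
ones, and $\mathbf e_i$ is the $i$th coordinate vector. For vectors,
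$\preceq$, $\succeq$, and $\max$ act componentwise. For a symmetric matrix,
$H\succ0$ means positive definite. The Lie derivative of $h$ along $f$ is
$\mathcal L_fh$.

\subsection{Background}
A quadratic function $J$ with positive definite Hessian is coercive and
strictly convex. It therefore has exactly one minimizer $\bz$ on a nonempty
closed convex set $K$. For $\hat\bz\in K$, the function
$t\mapsto J(\bz+t(\hat\bz-\bz))$ on $[0,1]$ is smallest at $t=0$, so
\begin{equation}\label{basic}
 \nabla J(\bz)^\top(\hat\bz-\bz)\ge0 .
\end{equation}
Nothing else from optimization theory is needed.

\section{PROBLEM FORMULATION}
The model and the specifications are those of \cite{RSI}.

\textit{Kinematic model}:
There are $N\ge2$ robots. Robot $i$ has state
$\bxi_i=\col(x_i,y_i,v_i)$, a constant heading $\phi_i$, and dynamics
\begin{equation}\label{model}
 \dot x_i=v_i\cos\phi_i,\quad \dot y_i=v_i\sin\phi_i,\quad
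 \dot v_i=\tilde u_i .
\end{equation}
In stacked form, $\dot\bxi=f(\bxi)+g\tilde\bu$ with
$\bxi\in\mathbb R^{3N}$. The controller selects
$\bu\in\mathcal U:=[u_m,u_M]^N$, where $u_m<0<u_M$. The input actually
applied is
\[
 \tilde\bu=\max\{\bu,-\tau\bv\},\qquad \tau>0,
\]
where $\bv$ is the vector of speeds. This low-speed correction gives
$\dot v_i\ge-\tau v_i$. Initial speeds are nonnegative, and hence
$\bv\succeq0$ along trajectories.

\textit{Safety specifications}:
Fix $u_b\in[u_m,0)$ and $\kappa>0$. For a margin $d>0$, put
\[
 R_i(d)=\frac{v_i^2}{2|u_b|}+d,\qquad h_i(d)=x_i^2+y_i^2-R_i(d)^2 .
\]
Safety requires that at most one $h_i$ be negative. The smooth composition
\cite{Molnar} used in \cite{RSI} can be written as
$h_a(\bxi;d)=\Phi(h_1(d),\dots,h_N(d))$, where
\[
 \Phi(\mathbf r)=-\frac1\kappa\ln\sum_{i<j}
 \frac{2}{e^{\kappa r_i}+e^{\kappa r_j}} .
\]
The function $\Phi$ is smooth and is at most $\max\{r_i,r_j\}$ for every
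pair $i<j$. Its formula also shows that
\begin{equation}\label{Phi}
 \beta_i:=\frac{\partial\Phi}{\partial r_i}\ge0,\qquad
 \Phi(\mathbf r+s\one)=\Phi(\mathbf r)+s .
\end{equation}
The desired margin $\tilde d>0$ defines $\tilde h=h_a(\cdot\,;\tilde d)$
and the safe set $\tilde{\mathcal C}=\{\tilde h\ge0\}$. The controller uses
$h_0=h_a(\cdot\,;d_0)$ with a larger margin $d_0>\tilde d$. For a gain
$\gamma>0$, define
\[
 a=\mathcal L_fh_0+\gamma h_0,\quad b=g^\top\nabla h_0,\quad
 c(\bw)=a+b^\top\bw .
\]
Both $a$ and $b$ are smooth in $\bxi$, and
$\dot h_0+\gamma h_0=c(\tilde\bu)$ along \eqref{model}. By the chain rule,
\begin{equation}\label{b}
 b_i=-2\beta_iR_i(d_0)\,v_i/|u_b| .
\end{equation}
Thus $b\preceq0$ when $\bv\succeq0$, and $b=0$ when $\bv=0$.

\textit{Deadlock-free operation}:
The states to be excluded are the following.
\begin{definition}
The deadlock set $\mathcal J_D$ consists of the states at which $\bv=0$,
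$\tilde\bu=0$, and every robot has yet to clear the unsafe region.
\end{definition}

\textit{Problem Statement}:
For the controller of \cite{RSI}, recalled below, the task is to prove
local Lipschitz continuity directly from \eqref{basic}, and then to recover
the conditions for safety and for $\mathcal J_D=\varnothing$.

\section{ANALYSIS OF THE CONTROLLER}
Let $\bu_0(\bxi)$ be the nominal controller, let $Q=[q_{ij}]$ be the
\textit{yielding matrix}, with $q_{ii}=0$, and fix $\nu\in(0,1)$ and $p>0$.
Set
\begin{align*}
 H&=\nu I+\tfrac{1-\nu}{2}(Q+Q^\top),\\
 l&=-\nu\bu_0+\tfrac{1-\nu}{2}u_m(Q-Q^\top)\one .
\end{align*}
The input and slack $\bz=\col(\bu,\delta)$ at a state $\bxi$ solve
\begin{equation}\label{QP}
\begin{aligned}
 \min_{\bw\in\mathcal U,\ \sigma\in\mathbb R}\quad&
 \tfrac12\bw^\top H\bw+l^\top\bw+\tfrac p2\sigma^2\\
 \text{s.t.}\quad& c(\bw)+\sigma\ge0 .
\end{aligned}
\end{equation}
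The feasible set is closed and convex, and it is nonempty because $\sigma$
may be taken large. If $H\succ0$, the solution therefore exists and is
unique, and \eqref{basic} reads
\begin{equation}\label{VI}
 (H\bu+l)^\top(\bw-\bu)+p\delta(\sigma-\delta)\ge0
\end{equation}
for every feasible $(\bw,\sigma)$.

\medskip
\noindent\textbf{Local Lipschitz continuity:}
Given two states $\bxi$ and $\bxi'$, a prime marks a quantity evaluated at
$\bxi'$, and $\Delta$ marks a difference, as in $\Delta\bu=\bu'-\bu$.

\begin{thm}\label{lip}
Let $H\succ0$ and $\omega=\min\{\lambda_{\min}(H),p\}$. The solutions of
\eqref{QP} at any two states satisfy
\begin{equation}\label{est}
 \omega\|\Delta\bz\|\le\|\Delta l\|+p|\Delta a|+p\|\bz\|\,\|\Delta b\| .
\end{equation}
If $\bu_0$ is locally Lipschitz in $\bxi$, then so is
$\bz=\col(\bu,\delta)$.
\end{thm}

\begin{proof}
Let $\varepsilon(\bw)=c'(\bw)-c(\bw)=\Delta a+\Delta b^\top\bw$. Then
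$(\bu',\delta'+\varepsilon(\bu'))$ is feasible at $\bxi$, since its
constraint value there is $c'(\bu')+\delta'\ge0$. Likewise,
$(\bu,\delta-\varepsilon(\bu))$ is feasible at $\bxi'$. Inserting these
points in \eqref{VI} at $\bxi$ and $\bxi'$, respectively, gives
\begin{align*}
 (H\bu+l)^\top\Delta\bu+p\delta\,(\Delta\delta+\varepsilon(\bu'))&\ge0,\\
 -(H\bu'+l')^\top\Delta\bu-p\delta'(\Delta\delta+\varepsilon(\bu))&\ge0 .
\end{align*}
Add them and use
$\varepsilon(\bu')=\varepsilon(\bu)+\Delta b^\top\Delta\bu$ to get
\[
 \Delta\bu^\top H\Delta\bu+p(\Delta\delta)^2\le
 \begin{bmatrix}-\Delta l+p\delta\,\Delta b\\
 -p\Delta a-p\,\Delta b^\top\bu\end{bmatrix}^{\!\top}\!\Delta\bz .
\]
The left side is at least $\omega\|\Delta\bz\|^2$, and
$\|\col(\delta\Delta b,-\Delta b^\top\bu)\|\le\|\bz\|\,\|\Delta b\|$. The
Cauchy--Schwarz inequality now gives \eqref{est}.

Take a bounded neighborhood on which $l$, $a$, and $b$ are Lipschitz. With
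$\bxi$ held fixed, \eqref{est} shows that the solution is bounded there.
With this bound on $\|\bz\|$, \eqref{est} shows that it is Lipschitz there.
\end{proof}

Theorem \ref{lip} contains \cite[Theorem 1]{RSI}, which also assumes
bounded positions and the hypotheses of Proposition \ref{speed} below.
Taking a maximum preserves local Lipschitz continuity, so $\tilde\bu$ is
locally Lipschitz as well. The closed loop thus has unique maximal
solutions.

\begin{rmk}
Each slack shift is of first order in the change of state. Bounding the two
shifts separately would bound $\|\Delta\bz\|^2$ by a first-order term, which
gives only H\"older continuity with exponent $1/2$. In the sum, however,
they occur through
\[
 \delta\,\varepsilon(\bu')-\delta'\varepsilon(\bu)
 =\delta\,\Delta b^\top\Delta\bu-\varepsilon(\bu)\,\Delta\delta ,
\]
and each term on the right contains a component of $\Delta\bz$. The shape
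of $\mathcal U$ plays no role, so the proof applies to any fixed nonempty
closed convex input set.
\end{rmk}

\medskip
\noindent\textbf{Forward invariance:}
The positions are assumed in \cite{RSI} to remain bounded. The next result,
which is \cite[Proposition 2]{RSI}, then places each trajectory in a compact
set. Its proof uses the following form of the gradient $G=H\bu+l$:
\begin{multline}\label{G}
 G_i=\nu(u_i-u_{0i})\\
 +\frac{1-\nu}{2}\sum_{j\ne i}
 \big[q_{ij}(u_j+u_m)+q_{ji}(u_j-u_m)\big].
\end{multline}

\begin{Prop}\label{speed}
Let $H\succ0$ and let all $q_{ij}$ be nonnegative. Suppose that, for some
$V_i\ge0$, we have $\nu u_{0i}\le(1-\nu)u_m\sum_{j\ne i}q_{ij}$ whenever
$v_i\ge V_i$. Then $v_i(t)\le\max\{v_i(0),V_i\}$ for $t\ge0$ along every
closed-loop trajectory.
\end{Prop}

\begin{proof}
Suppose that $v_i\ge V_i$ and $u_i>0$. Since $b_i\le0$, the point
$(\bu-u_i\mathbf e_i,\delta)$ is feasible, and \eqref{VI} gives $G_i\le0$.
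On the other hand, $u_j\ge u_m$ makes each bracket in \eqref{G} at least
$2q_{ij}u_m$, so $G_i\ge\nu u_i>0$. This contradiction shows that
$\dot v_i=\max\{u_i,-\tau v_i\}\le0$ whenever $v_i\ge V_i$, which proves
the bound.
\end{proof}

\begin{thm}\label{inv}
Let $H\succ0$, let $\bu_0$ be locally Lipschitz, and let
$\mathcal X\subset\{\bv\succeq0\}$ be nonempty and compact. Then
\[
 \delta_*:=\max_{\bxi\in\mathcal X}\,[-c(\tilde\bu)]_+
\]
is finite, and $\delta\le\delta_*$ on $\mathcal X$. Suppose further that
$\delta_m\ge\delta_*$ and $d_0^2\ge\tilde d^2+\delta_m/\gamma$. Then
$\mathcal C_{d_0}:=\{h_0+\delta_m/\gamma\ge0\}$ is contained in
$\tilde{\mathcal C}$, and every closed-loop trajectory in $\mathcal X$ that
starts in $\mathcal C_{d_0}$ stays in $\mathcal C_{d_0}$.
\end{thm}

\begin{proof}
By Theorem \ref{lip}, $c(\tilde\bu)$ is continuous in $\bxi$, so $\delta_*$
is finite. The optimal slack is the number of least magnitude in
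$[-c(\bu),\infty)$. Since $b\preceq0$ and $\tilde\bu\succeq\bu$ on
$\mathcal X$,
\[
 \delta=[-c(\bu)]_+\le[-c(\tilde\bu)]_+\le\delta_* .
\]
Next, for every $i$,
\[
 h_i(\tilde d)-h_i(d_0)\ge d_0^2-\tilde d^2\ge\delta_m/\gamma .
\]
By \eqref{Phi}, $\tilde h\ge h_0+\delta_m/\gamma$, which is the inclusion.
Finally, along a trajectory in $\mathcal X$,
\[
 \frac{d}{dt}\Big[e^{\gamma t}\Big(h_0+\frac{\delta_m}{\gamma}\Big)\Big]
 =e^{\gamma t}\big(c(\tilde\bu)+\delta_m\big)\ge0 .
\]
Hence $h_0+\delta_m/\gamma$ stays nonnegative if it starts so.
\end{proof}

\begin{rmk}\label{gap}
The statement of \cite[Theorem 2]{RSI} is that some finite bound $\delta_m$
on the slack has these properties, with trajectories remaining in
$\mathcal X$. Theorem \ref{inv} proves it with $\delta_m=\delta_*$. The
proof in \cite{RSI} takes $\delta_m$ to be a bound on $\delta$ alone, and
computes $\dot h_0$ with $\bu$ in place of $\tilde\bu$. If the correction
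is inactive on $\mathcal X$, then $\delta_*=\max_{\mathcal X}\delta$ and the
two choices agree. Otherwise a bound on $\delta$ alone can be too small, as
Section \ref{example} shows. Here, as in \cite{RSI}, the bound depends on
$d_0$ and $\mathcal X$, so the margin condition has to be checked for each
design.
\end{rmk}

\medskip
\noindent\textbf{Deadlock-free operation:}
One more test point gives \cite[Proposition 3]{RSI}, with its strict
inequalities on $Q$ relaxed to weak ones.

\begin{Prop}
Let $H\succ0$. Suppose that some robot $k$ has $u_{0k}>0$ whenever $\bv=0$,
and that $q_{kj}\ge\max\{q_{jk},0\}$ for all $j\ne k$. Then
$\mathcal J_D=\varnothing$.
\end{Prop}

\begin{proof}
At a state in $\mathcal J_D$, we have $\bu\preceq\tilde\bu=0$ and $b=0$.
The point $(\bu+u_M\mathbf e_k,\delta)$ is then feasible, and \eqref{VI}
gives $G_k\ge0$. Since $q_{jk}\le q_{kj}$ and $u_j\ge u_m$, each bracket in
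\eqref{G} with $i=k$ is at most $2q_{kj}u_j\le0$. Hence
$G_k\le\nu(u_k-u_{0k})<0$, a contradiction.
\end{proof}

\section{A TWO-ROBOT EXAMPLE}\label{example}
This section supports Remark \ref{gap} with an exact trajectory. The
parameters are chosen for ease of calculation. Take $N=2$, $Q=0$,
$u_{0i}\equiv u_m=-2$, $u_b=-1/2$, $d_0=4$, $\tilde d=3.99$,
$\gamma=\kappa=1$, and $\tau=1/8$. In the notation of \cite{RSI}, this
$\tau$ corresponds to the threshold $v_{\mathrm{th}}=16$. The values of
$\nu$, $p$, and $u_M$ are arbitrary. The hypotheses of Theorem \ref{lip}
and Proposition \ref{speed} hold, with $V_i=0$.

Write $(x_i,y_i)=s_i(\cos\phi_i,\sin\phi_i)$ and consider the curve
\begin{gather*}
 v_1=v_2=v=\tfrac14e^{-t/8},\qquad \theta=1-8v,\\
 s_1=\theta+4,\qquad s_2=\theta-4 ,
\end{gather*}
for $t\ge0$. On this curve, $\dot s_i=v$ and
\[
 h_0=\theta^2+\ln\cosh(8\theta)-8v^2-v^4 .
\]
We have $\beta_1+\beta_2=1$ by \eqref{Phi}, as well as $s_i\ge-5$,
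$R_i(d_0)\ge4$, and $0\le v\le1/4$. Therefore \eqref{b} gives
\begin{align*}
 c(u_m\one)&=\sum_{i}\beta_i\big(2s_i+8R_i(d_0)\big)v+h_0\\
 &\ge22v-8v^2-v^4\ge0 .
\end{align*}
The unconstrained minimizer $(u_m\one,0)$ is thus feasible, so it solves
\eqref{QP}. It follows that $\tilde u_i=-v/8=\dot v$, and the curve is a
closed-loop trajectory.

Let $\mathcal X$ be its closure, which is compact and forward invariant.
The slack vanishes on $\mathcal X$, so $\delta_m=0$ bounds it and satisfies
the margin condition. At $t=0$, we have $h_0\ge1-\frac12-\frac1{256}>0$. At
$t=8\ln2$, we have $\theta=0$ and $v=1/8$, so $h_0<-1/8$ and
$\tilde h=16-(3.99+\frac1{64})^2<0$. The trajectory therefore starts in
$\{h_0\ge0\}$ and leaves both this set and $\tilde{\mathcal C}$, although
the QP slack is zero throughout. The QP commands enough braking, but the
low-speed correction removes part of it.

\section{CONCLUSION}
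When the Hessian is positive definite and the nominal controller is locally
Lipschitz, local Lipschitz continuity of the controller of \cite{RSI}
follows from exchanging two solutions and adding their optimality
inequalities. Under the stated conditions on the yielding matrix and the
nominal controller, the same optimality inequality bounds the speeds and
excludes deadlock. Forward invariance holds on a compact domain under the
margin condition, provided that the slack bound accounts for the applied
input.

\end{document}
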